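# Complete Background Knowledge for Constraint Acquisition: A Dichotomy That Is Undecidable on Two Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint acquisition system can detect convergence by propositional reasoning if it has *complete background knowledge*, a set of Horn rules that derives every implied constraint. We determine when such knowledge can be small. For every finite constraint language, either rules of bounded length are complete, or the number of rules needed on $n$ variables is superpolynomial, and exponential for infinitely many $n$. Our main result is that no algorithm can tell these cases apart, even when the domain is $\{0,1\}$ and every relation is Horn. The problem is $\Sigma^0_2$-complete. The same construction shows that finite axiomatizability is undecidable for the quasivariety of a two-element relational structure, although every two-element algebra has a finite basis of quasi-identities. Finally, we show that auxiliary atoms restore a decidable dichotomy over all finite domains.

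## 1 Introduction

Constraint acquisition builds a constraint model from assignments that a user accepts or rejects. One of its basic difficulties is that constraints imply one another. Many networks represent the same concept, so a learner may still hold several candidate networks when it has nothing left to learn.

Bessiere, Koriche, Lazaar and O'Sullivan [8] address this by giving their system CONACQ *background knowledge*, made of rules such as $x\le y\wedge y\le z\to x\le z$. If the rules are complete, each concept has exactly one network that respects them. Convergence then amounts to the unique satisfiability of a clausal formula, and the convergence tests in Theorems 6 and 7 of [8] rest on this. The authors point out that a complete set of rules may be exponentially large. In practice they run a generator that lists the correct rules up to a chosen length.

This leaves three questions. Which languages have small complete background knowledge? At what length can the generator stop? When the knowledge is large, can a better encoding help?

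We first prove that small knowledge and short rules are the same thing. A language has complete background knowledge of polynomial size exactly when rules of some fixed length suffice on every vocabulary. Otherwise the size is exponential for infinitely many vocabulary sizes.

Since Schaefer's theorem [22], one expects a dichotomy for Boolean constraints to come with a short list of easy cases. Our main theorem shows that this one has no effective criterion at all. Deciding which side a Boolean language falls on is $\Sigma^0_2$-complete, and the length at which the generator can stop has no computable bound. This holds for Horn languages, where any single implication is easy to test. The theorem also has a consequence in logic. Two-element algebras always have finite bases of identities [18] and of quasi-identities [15], whereas for two-element relational structures the existence of a finite basis turns out to be undecidable.

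The third question has an effective answer. If rules may use auxiliary atoms, then a decidable condition on the language separates size $O(n^{2k+1})$, where $k$ is the largest arity, from size $2^{n^{\Omega(1)}}$.

Section 2 fixes the definitions. Section 3 proves the dichotomy, and Section 4 proves that it is undecidable on two values. Section 5 treats auxiliary atoms. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

We recall the setting of [8] and introduce the two quantities that we study.

### 2.1 Networks and Entailment

A *constraint language* $\Gamma$ is a finite family of named relations of positive arity over a finite domain $D$. We write $k$ for its largest arity. The language is *Boolean* if $D=\{0,1\}$.

For a finite set $X$ of variables, the *bias* $\mathbf B(X)$ consists of all constraints $R(x_1,\dots,x_p)$ with $R\in\Gamma$ and $x_1,\dots,x_p\in X$. Variables may be repeated. A *network* on $X$ is a set $C\subseteq\mathbf B(X)$. Its restriction to $Z\subseteq X$ is the network $C[Z]=C\cap \mathbf B(Z)$ on $Z$.

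We say that $C$ *entails* $c$, and write $C\models c$, if every solution of $C$ satisfies $c$. A network on $X$ is *closed* if it contains every constraint of $\mathbf B(X)$ that it entails. A map $\pi$ between sets of variables acts on constraints by substitution, and $C\models c$ implies $\pi(C)\models\pi(c)$.

### 2.2 Rules and Background Knowledge

**Definition 1** (Rule)**.** *A* rule *$P\to c$ consists of a network $P$ and a constraint $c$. Its* length *is $|P|$, which may be zero. It is* correct *if $P\models c$. A network $C$* violates *it if $P\subseteq C$ and $c\notin C$.*

CONACQ has one propositional atom $a(c)$ for each constraint $c$, so a rule is a definite Horn clause over these atoms.

**Definition 2** (Complete Background Knowledge)**.** *A set $K$ of correct rules over $\mathbf B(X)$ is* complete *if every network on $X$ that violates no rule of $K$ is closed. We write $\mathrm{bk}_\Gamma(n)$ for the least number of rules in a complete set when $|X|=n$.*

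Equivalently, forward chaining with $K$ derives from any network all the constraints that it entails. This is the notion of [8, Definition 16].

Completeness is exactly what the convergence test needs. It is sufficient by [8, Proposition 9]. Conversely, suppose that a non-closed network $N$ violates no rule of $K$, and label all assignments according to $N$. The version space has then converged. However, $N$ and its closure are two networks that fit the examples and respect $K$, so the unique satisfiability test fails.

**Definition 3** (Rank)**.** *A network is* $r$-closed *if it violates no correct rule of length at most $r$ over its bias. The* rank *of $\Gamma$ is the least $r$ such that every $r$-closed network, on any finite set of variables, is closed. It is infinite if there is no such $r$.*

**Example 1.** For $\Gamma=\{\le\}$ over $\{0,1\}$, the closed networks are the preorders. Reflexivity is a rule of length 0 and transitivity is a rule of length 2. The rank is 2. ♢

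## 3 The Size of Complete Background Knowledge

Finite rank clearly gives polynomially many rules. For the converse, we must exclude the possibility that a few long rules do the work of many.

**Definition 4** (Critical Network)**.** *A network $N$ on $Y$ is* critical *if it is not closed, but $N[Z]$ is closed for every proper subset $Z$ of $Y$.*

**Lemma 1.** *If $\Gamma$ has a critical network on $m$ variables, then $\mathrm{bk}_\Gamma(n)\ge \lfloor n/m\rfloor^{m-k}/k^m$ for all $n\ge m$.*

*Proof.* Let $N$ be critical on $[m]=\{1,\dots,m\}$, and let $K$ be complete on a set $X$ of $n$ variables. Choose disjoint sets $X_1,\dots,X_m\subseteq X$ of size $q=\lfloor n/m\rfloor$. A *placement* is a tuple $y\in X_1\times\dots\times X_m$. Define
$$N_y=\{c\in\mathbf B(X)\mid \pi(c)\in N\text{ for every }\pi:X\to[m]\text{ with }\pi(y_i)=i\text{ for all }i\}.$$
The restriction of $N_y$ to $\{y_1,\dots,y_m\}$ is a copy of $N$. Thus $N_y$ is not closed, and it violates a rule of $K$. There are $q^m$ placements, so it suffices to show that a correct rule $P\to c$ is violated by $N_y$ for at most $k^mq^k$ of them.

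Let $\mathcal Y$ be the set of these placements, and assume that it is nonempty. Start with $\mathcal Y'=\mathcal Y$ and an empty *core*. While some variable outside the core occurs in at least a $1/k$ fraction of $\mathcal Y'$, add it to the core and keep only the placements that contain it. At the end the core is $\{x_i\mid i\in J\}$, for some $J\subseteq[m]$ and $x_i\in X_i$, and
$$|\mathcal Y|\le k^{|J|}|\mathcal Y'|\le k^{|J|}q^{m-|J|}.$$
It remains to prove that $|J|\ge m-k$.

We claim that $\pi(P)\subseteq N$ for every $\pi:X\to[m]$ with $\pi(x_i)=i$ for $i\in J$. Take $p\in P$. It has at most $k$ variables outside the core, and each occurs in less than a $1/k$ fraction of $\mathcal Y'$. Some $y\in\mathcal Y'$ therefore avoids them all. Resetting $\pi(y_i)=i$ for $i\notin J$ does not change $\pi(p)$. Since $p\in N_y$, we get $\pi(p)\in N$.

Now take any $y\in\mathcal Y'$. As $c\notin N_y$, there is a map $\pi$ with $\pi(y_i)=i$ for all $i$ and $\pi(c)\notin N$. Let $Z$ consist of $J$ and the variables of $\pi(c)$. Change $\pi$ outside the core and the scope of $c$ so that all its values lie in $Z$. By the claim, $\pi(P)\subseteq N[Z]$. Hence $N[Z]$ entails $\pi(c)$ without containing it. Criticality gives $Z=[m]$, so $|J|+k\ge m$. □

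**Theorem 1** (Dichotomy)**.** *Let $\Gamma$ be a constraint language.*

1. *If $\Gamma$ has finite rank $r$, then $\mathrm{bk}_\Gamma(n)=O(n^{k(r+1)})$.*
2. *Otherwise $\mathrm{bk}_\Gamma(n)=n^{\omega(1)}$, and $\mathrm{bk}_\Gamma(n)\ge 2^{n/(2k)}/(2k)^k$ for infinitely many $n$.*

*Proof.* In the first case, take all correct rules of length at most $r$.

For the second case, note that every non-closed network has a critical restriction. If all critical networks had at most $m$ variables, every non-closed network would violate a correct rule of length at most $|\mathbf B([m])|$, and the rank would be finite. So Lemma 1 applies with arbitrarily large $m$. Fixing $m$ and letting $n$ grow gives the first bound. Taking $n=2km$ gives the second. □

## 4 Undecidability on Two Values

We now show that finiteness of the rank is undecidable for Boolean languages. With only two values, a variable cannot reveal its intended role through its value, and a network may combine or collapse the relations in unintended ways. We first remove this difficulty by showing that Boolean Horn languages can simulate sorts. We then encode a counter machine in a sorted language.

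### 4.1 Sorted Languages

**Definition 5** (Sorted Language)**.** *A* sorted language *$\Delta$ consists of a finite set $\Sigma$ of sorts and finitely many formulas. Each formula is a conjunction of clauses $x_1\wedge\dots\wedge x_p\to x_0$, with $p\ge1$, over Boolean variables that carry sorts.*

A vocabulary for $\Delta$ is a finite set of sorted variables with at least one variable of each sort. A constraint is obtained from a formula by a sort-preserving substitution, which need not be injective. Closedness and rank are defined as before. The *clauses of a network* are the clauses of its constraints.

A graph is *rigid* if its only endomorphism is the identity. We use the theorem that every finite simple graph is an induced subgraph of a finite rigid simple graph [12].

**Lemma 2** (Removing Sorts)**.** *From a sorted language $\Delta$ one can compute a Boolean language $\Delta^*$ and an integer $b$ such that*
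$$\operatorname{rank}(\Delta)\le\operatorname{rank}(\Delta^*)\le\operatorname{rank}(\Delta)+b.$$
*Every relation of $\Delta^*$ is defined by Horn clauses and contains the all-zero tuple.*

The proof does not try to prevent misuse of the sorts. It arranges that any misuse makes every consequence of the network derivable by short rules.

*Proof. Construction.* Add three new *guard* sorts. By exhaustive search, find a rigid graph $G=(V,E)$ in which $\Sigma$ and the guard sorts form an independent set. We call its vertices *colours*. Rigidity excludes isolated vertices. A *badge* is the formula
$$\bigwedge_{ij\in E}(\neg w_i\vee\neg w_j)$$
on variables $(w_i)_{i\in V}$, where the position of $w_i$ has colour $i$.

For each formula $R$ of $\Delta$, define $R^*$ in two steps.

- Take three new variables, one of each guard sort, and add all three to the premises of every clause of $R$.
- For each guard or variable $x$ of $R$, of sort $i$ say, add a badge in which $w_i$ is $x$ and the other variables are new.

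Every position of $R^*$ lies in one badge and so has a colour. Every $R^*$-constraint has an *underlying* $R$-constraint.

Let $h\ge2$ bound the number of premises in the clauses of the formulas $R^*$. For distinct colours $i,j$, the *clash* $\chi_{ij}$ is the conjunction of two badges that share exactly one variable, which has colour $i$ in the first and $j$ in the second. The language $\Delta^*$ consists of the relations defined by the formulas $R^*$ and by the *universal* formulas
$$\chi_{ij}\wedge(y_1\wedge\dots\wedge y_h\to y_0),\qquad \chi_{ij}\wedge(y_1\wedge\dots\wedge y_h\to\bot),$$
where $y_0,\dots,y_h$ are new variables. Each clause has between 1 and $h$ premises, so the all-zero tuple satisfies it. Let $b$ bound both the number of variables and the number of clauses of every formula of $\Delta^*$.

Call a network *coloured* if it has no universal constraint and its variables can be coloured so that each has the colour of every position it occupies. In a network that is not coloured, some set of at most two constraints entails an instance of a clash.

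*Networks with a clash.* Let $C$ be $b$-closed and not coloured, and fix such a clash instance $\chi$. We show that $C$ is closed.

Let $A$ be a nonempty set of at most $h$ variables. For $y$ a variable or $\bot$, let $U(A,y)$ be the universal constraint $\chi\wedge(\bigwedge A\to y)$, with premises repeated as needed. We claim that $U(A,y)\in C$ whenever $C$ entails $\bigwedge A\to y$.

If $U(A,\bot)\in C$, this follows by rules of length one. Otherwise let $A^+$ be the set of variables $y$ with $U(A,y)\in C$. Rules of length at most two give $A\subseteq A^+$. If a clause of $C$ has all its premises in $A^+$ and has conclusion $y$, then a rule of length at most $h+1\le b$ gives $U(A,y)\in C$. So $y\ne\bot$ and $y\in A^+$. Making exactly $A^+$ true is therefore a solution of $C$, which proves the claim.

By the claim, every entailed constraint follows from at most $b$ universal constraints of $C$, one for each of its clauses. It thus belongs to $C$.

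*Entailment in coloured networks.* Let $C$ be coloured, and fix the colouring. For a triple $g$ of variables with the three guard colours, let $C_g$ be the set of constraints underlying the members of $C$ with guards $g$. We need two facts.

(i) *Every constraint entailed by $C$ is an $R^*$-constraint that respects the colouring, and its badge clauses are clauses of $C$.*

An assignment with at most two true variables satisfies every guarded clause, because the three guards are distinct. So $C$ entails $\neg u\vee\neg v$ only if this is a badge clause of $C$. In that case the colours of $u$ and $v$ are adjacent in $G$. Reading off the colours of the variables in an entailed badge thus gives an endomorphism of $G$, which must be the identity. In particular no clash is entailed, and (i) follows.

(ii) *Let $c$ be an $R^*$-constraint that respects the colouring and has guards $g$. Then $C$ entails the guarded clauses of $c$ if and only if $C_g$ entails the constraint underlying $c$.*

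The "if" direction is immediate. For the other, take an assignment to the variables with colours in $\Sigma$ that satisfies $C_g$ and violates the underlying constraint. Make $g$ true and all remaining variables false. The badge clauses of $C$ hold, since the colours of the true variables form an independent set. Every guard triple other than $g$ contains a false variable. We obtain a solution of $C$ that violates a guarded clause of $c$.

*Upper bound.* Suppose that $r=\operatorname{rank}(\Delta)$ is finite, and let $C$ be $(r+b)$-closed. We may assume that $C$ is coloured. Let $C\models c$. By (i), $c$ respects the colouring and all its variables occur in $C$. Let $g$ be its guards.

Regard $C_g$ as a network on the variables that occur in $C$ and have colours in $\Sigma$. Every sort is represented, because $C$ contains a badge. This network is $r$-closed. To see this, suppose that at most $r$ of its constraints entail $R(\bar x)$. Take corresponding constraints of $C$, and at most $b$ more to supply a badge for each variable of $\bar x$ and $g$. Together they entail an $R^*$-constraint with guards $g$ and underlying constraint $R(\bar x)$. That constraint lies in $C$, so $R(\bar x)\in C_g$.

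Hence $C_g$ is closed. By (ii), it contains the constraint underlying $c$. Together with (i), this shows that every clause of $c$ is a clause of $C$. A rule of length at most $b$ gives $c\in C$.

*Lower bound.* Let $N$ be an $r$-closed network over $\Delta$ that is not closed. It is nonempty, since rules of length zero are allowed. Colour its variables by their sorts, and add one variable for each colour outside $\Sigma$. Let $C$ consist of all $R^*$-constraints that respect the colouring and whose underlying constraint is in $N$.

There is a single guard triple $g$, and $C_g=N$. Applying (i) and (ii) to subsets of $C$ of size at most $r$ shows that $C$ is $r$-closed. Every correctly coloured badge occurs in $C$, as the badge of a guard. So a constraint entailed by $N$ and missing from $N$ lifts to one entailed by $C$ and missing from $C$. Thus $C$ is coloured, $r$-closed and not closed. □

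### 4.2 Encoding a Counter Machine

A *machine* $M$ has a finite set $Q$ of at least two states, an initial state $q_0$, a set of *marked* states, and $d$ counters that start at zero. Its transition function is total. It maps the current state and the set of counters equal to zero to a new state and an update in $\{-1,0,1\}^d$. It never decrements a zero counter, and it always increments counter 1, the *clock*.

Let $(q_i,\nu_i)$ be the configuration at time $i$. Then $\nu_i(1)=i$, and $\nu_i(j)\le i$ for all $j$. Put
$$H(M)=\{m\ge1\mid q_m\text{ is marked}\}.$$

We build a sorted language $\Delta_M$ whose rank is finite exactly when $H(M)$ is finite. The idea is as follows. A path of implications from $s$ to $t$ entails $s\to t$. Short rules would derive this through the intermediate results $s\to z$, but at first the language offers no constraint in which to store them. It does allow the weaker clause $A\wedge s\to z$ to be stored, where $A$ encodes a configuration. This is allowed only once the clause for the preceding configuration has been carried all the way to $t$. Each traversal of the path therefore advances the machine by one step. If the clock reaches the end of the path in an unmarked state, then $s\to z$ itself can be stored.

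**Sorts.** There are four *point* sorts, $\mathsf{source}$, $\mathsf{odd}$, $\mathsf{even}$ and $\mathsf{sink}$. The *admissible* pairs of point sorts are
$$(\mathsf{source},\mathsf{odd}),\ (\mathsf{odd},\mathsf{even}),\ (\mathsf{even},\mathsf{odd}),\ (\mathsf{odd},\mathsf{sink}),\ (\mathsf{even},\mathsf{sink}).$$
There is also a *tag* sort $(q,j)$ for each $q\in Q$ and $j\in[d]$. A *label* $\ell$ consists of one variable $\ell^{q,j}$ of each tag sort. A *code* consists of one variable of each of the sorts $(q,1),\dots,(q,d)$, for a single state $q$. Since $|Q|\ge2$, no code contains a label.

In a clause, a set of tags stands for its conjunction. The letters $s$ and $t$ always denote a source and a sink.

**Basic formulas.** These are
$$\begin{aligned}
\mathrm{Edge}(\ell,u,v)&:\quad (u\to v)\wedge(\ell\wedge v\to u),\\
\mathrm{Reach}(\ell,u,v)&:\quad \ell\wedge u\to v,\\
\mathrm{Goal}(s,t)&:\quad s\to t.
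\end{aligned}$$
There is one Edge formula for each admissible pair of sorts, and one Reach formula for each pair of point sorts. We call an Edge formula or constraint an *edge*. It has *tail* $u$, *head* $v$, a *forward* clause and a *backward* clause.

For a state $q$ and a tuple $e=(e_1,\dots,e_d)$ of edges with labels $\ell_1,\dots,\ell_d$, let $[q,e]$ be the code $\{\ell_1^{q,1},\dots,\ell_d^{q,d}\}$.

**Sliding formulas.** These have the form
$$\Phi\wedge(A\wedge s\to z),$$
where $z$ is a new variable of sort $\mathsf{odd}$, $\mathsf{even}$ or $\mathsf{sink}$. We call $\Phi$ the *licence* and the last clause the *sliding clause*. There are three kinds.

| Kind | Licence $\Phi$ | $A$ | Condition |
|---|---|---|---|
| Init | $\bigwedge_j e_j$ | $[q_0,e]$ | the tail of every $e_j$ is a source |
| Step | $\bigwedge_j e_j\wedge\bigwedge_j e'_j\wedge([q,e]\wedge s\to t)$ | $[q',e']$ | $(q',e')$ succeeds $(q,e)$ |
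| Free | $\bigwedge_j e_j\wedge([q,e]\wedge s\to t)$ | $\varnothing$ | $q$ is unmarked and the head of $e_1$ is a sink |

To define *succeeds*, regard counter $j$ as zero when the tail of $e_j$ is a source. The transition function then yields the state $q'$ and an update $\varepsilon$. We require the following for each $j$.

- If $\varepsilon_j=0$, then $e'_j=e_j$.
- If $\varepsilon_j=1$, then the tail of $e'_j$ is the head of $e_j$.
- If $\varepsilon_j=-1$, then the head of $e'_j$ is the tail of $e_j$.

Apart from these identifications, the variables of a formula are distinct. The language $\Delta_M$ contains the basic formulas and the sliding formulas for all possible choices of states and sorts. It is finite and computable from $M$. Each formula contains at most $2d$ edges and at most $4d+2$ clauses.

Every clause has the form $A\wedge u\to v$, where $u$ and $v$ are points and $A$ is empty, a code or a label. We view it as an arc from $u$ to $v$. An *$A$-path* is a possibly empty path of clauses whose tag sets are contained in $A$. For every network $C$,
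$$C\models (A\wedge u\to v)\iff C\text{ has an }A\text{-path from }u\text{ to }v.\tag{1}$$
The right-to-left direction is clear. For the other, note that making true exactly $A$ and the points reachable from $u$ by $A$-paths gives a solution of $C$.

### 4.3 The Rank of the Encoding

The next two lemmas bound the rank of $\Delta_M$ in terms of the marked times.

**Lemma 3.** *If $r\ge4d+2$ and $r>m$ for every $m\in H(M)$, then $\operatorname{rank}(\Delta_M)\le r$.*

*Proof.* Let $C$ be $r$-closed. Call a clause *known* if it is entailed by a set of at most one constraint of $C$. A constraint all of whose clauses are known belongs to $C$. In particular, every edge that occurs inside a constraint of $C$ belongs to $C$.

(a) *Every entailed Reach constraint is in $C$.*

This follows by induction along the path given by (1), using rules of length at most two.

(b) *Every entailed sliding constraint whose licence clauses are known is in $C$.*

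Let the constraint be $\Phi\wedge(A\wedge s\to z)$, and take an $A$-path from $s$ to $z$. Only clauses with a label can enter a source, so no point of the path after $s$ is a source. Hence $\Phi\wedge(A\wedge s\to z')$ is a constraint for every later point $z'$ of the path. The first of these is in $C$, since all its clauses are known. Each of the others follows from its predecessor and one more constraint of $C$.

(c) *Let $A$ be empty or a code, and let $C\models(A\wedge u\to v)$ with $u\ne v$. Then either this clause is known, or $C$ contains a path of edges from $u$ to $v$.*

Take an $A$-path from $u$ to $v$. As in (b), only its first clause can start at a source. A clause without a label that does not start at a source is the forward clause of an edge. So all later clauses are forward clauses. There are three possibilities for the first clause.

- It is a forward clause. Then we have a path of edges.
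- It is a sliding clause. Then (b), applied with the same licence, moves its conclusion to $v$. So $A\wedge u\to v$ is known.
- It is a Goal clause or the source-to-sink clause of a licence. No forward clause leaves a sink, so the path has length one and $A\wedge u\to v$ is known.

(d) *Every entailed edge is in $C$.*

Let $C\models\mathrm{Edge}(\ell,u,v)$. Its backward clause is known by (a). If its forward clause is known, we are done. Otherwise, by (c), take a shortest path of edges from $u$ to $v$, with points $u=u_0,\dots,u_p=v$. If $p\le3$, a rule of length at most four gives the desired edge.

Suppose that $p\ge4$. Then $u_3$ is not a sink, so it has the same sort as $u_1$, and the sorts of $(u_0,u_3)$ are admissible. The network entails $\ell\wedge u_3\to u_0$ by way of $v$, and this clause is known by (a). A rule of length four puts $\mathrm{Edge}(\ell,u_0,u_3)$ in $C$. This shortens the path, a contradiction.

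(e) *If $A$ is empty or a code and $C\models(A\wedge s\to t)$, then this clause is known.*

By (c), we may assume that $C$ contains a simple path of edges $f_0,\dots,f_m$ from $s$ to $t$, where $m\ge1$. It suffices to show that $s\to t$ is known. If $m\in H(M)$, then $m+1\le r$, and so $\mathrm{Goal}(s,t)\in C$.

Suppose that $m\notin H(M)$. For $0\le i\le m$, put
$$A_i=[\,q_i,(f_{\nu_i(1)},\dots,f_{\nu_i(d)})\,].\tag{2}$$
All the clauses $A_i\wedge s\to t$ are entailed. By (b) with an Init licence, $A_0\wedge s\to t$ is known. Among $f_0,\dots,f_m$, only $f_0$ has a source as its tail, so the zero tests are read correctly. Thus, if $i<m$ and $A_i\wedge s\to t$ is known, then (b) with a Step licence shows that $A_{i+1}\wedge s\to t$ is known. By induction, $A_m\wedge s\to t$ is known.

At time $m$ the state is unmarked and the clock is on $f_m$, whose head is a sink. So (b) with a Free licence shows that $s\to t$ is known.

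Entailed basic constraints are in $C$ by (a), (d) and (e). The licence clauses of an entailed sliding constraint are known by (d) and (e), so the constraint is in $C$ by (b). Hence $C$ is closed. □

**Lemma 4.** *If $m\in H(M)$ and $m\ge2$, then $\operatorname{rank}(\Delta_M)>m/(2d)$.*

*Proof.* Take points $s=z_0,z_1,\dots,z_{m+1}=t$, where for $1\le i\le m$ the sort of $z_i$ is the parity of $i$. Take pairwise disjoint labels $\ell_0,\dots,\ell_m$. On this vocabulary, let $\Pi$ consist of the edges $f_i=\mathrm{Edge}(\ell_i,z_i,z_{i+1})$ for $0\le i\le m$.

These are the only edges that $\Pi$ entails. Indeed, suppose that $\Pi\models\mathrm{Edge}(\ell,z_i,z_j)$. The sorts and the forward clause give $i<j$. An $\ell$-path back from $z_j$ to $z_i$ must use the backward clauses of all of $f_i,\dots,f_{j-1}$. Their labels are disjoint, so $j=i+1$ and $\ell=\ell_i$.

Consequently, each code in a sliding constraint entailed by $\Pi$ encodes a configuration with counters in $\{0,\dots,m\}$, in the manner of (2). Different configurations have different codes. Let $A_0,\dots,A_m$ be the codes of the actual run.

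Let $N$ consist of all constraints entailed by $\Pi$, except for

- the Goal constraint,
- the Free constraints, and
- the Step constraints whose licence code $[q,e]$ is not among $A_0,\dots,A_m$.

Since $N$ contains $\Pi$ but not $\mathrm{Goal}(s,t)$, it is not closed.

Every code used as the tag set of a clause of $N$ is among $A_0,\dots,A_m$. For an Init constraint, the code is $A_0$. For a Step constraint with licence code $A_i$, the edges force the correct transition. Hence $i<m$, and the code of its sliding clause is $A_{i+1}$. Moreover, the only clauses of $N$ without tags are the $m+1$ forward clauses $z_i\to z_{i+1}$.

Let $P\subseteq N$ have at most $m/(2d)$ constraints. It contains at most $m$ forward clauses, so it has no path from $s$ to $t$ without tags. Suppose that $P\models(A\wedge s\to t)$, where $A$ is empty or a code. The path given by (1) must then use a clause with a code. All codes have $d$ elements, so $A=A_i$ for some $i$.

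It follows that $P$ entails neither the Goal constraint nor an excluded Step constraint. If it entailed a Free constraint, the licence code would be some $A_i$ with an unmarked state and with the clock on $f_m$. The clock forces $i=m$, but $q_m$ is marked. So every constraint entailed by $P$ is in $N$, and $N$ is $\lfloor m/(2d)\rfloor$-closed. □

### 4.4 The Main Theorem

We can now combine the two constructions. Write $\Gamma_M=\Delta_M^*$.

**Theorem 2** (Undecidability on Two Values)**.** *Deciding whether a Boolean constraint language has complete background knowledge of polynomial size is $\Sigma^0_2$-complete. This remains true when every relation is Horn and contains the all-zero tuple.*

*Proof.* By Theorem 1, the question is whether the rank is finite.

*Membership.* The rank is finite if and only if there is an $r$ such that every finite $r$-closed network is closed. Both properties of a given finite network are decidable.

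*Hardness.* It is $\Sigma^0_2$-complete to decide from an index whether a recursively enumerable set $W$ is finite [23]. Counter machines effectively simulate Turing machines [21]. So we can construct a machine $M$ that runs forever, enumerates $W$, and visits a marked state once for each new element. We add a clock to it. Then $W$ is finite if and only if $H(M)$ is finite. By Lemmas 3 and 4, this holds if and only if $\Delta_M$ has finite rank. By Lemma 2, it holds if and only if $\Gamma_M$ has finite rank. □

The theorem extends to each fixed domain with at least two values, because taking preimages under a surjection $D\to\{0,1\}$ preserves entailment.

All the languages $\Gamma_M$ have the same expressive power under conjunction and existential quantification. Their universal relations define $x\wedge y\to z$ and $\neg x$, and hence every Horn relation containing the all-zero tuple. They therefore have the same polymorphisms, so the usual route to a Boolean classification cannot separate them.

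For a rule generator, the construction has the following consequences.

**Corollary 1.** *No computable function of the language bounds the rank of all Boolean languages of finite rank. It is also undecidable, given a Boolean language and an integer $r$, whether the correct rules of length at most $r$ are complete on every vocabulary.*

*Proof.* Given a Turing machine, let $M$ simulate it and visit a marked state exactly once, at a time $m\ge2$ after the simulation halts. Whether or not it halts, $\Gamma_M$ has finite rank. If it halts, then $m<2d\cdot\operatorname{rank}(\Gamma_M)$. A computable bound on the rank would thus decide halting.

For the second statement, let $M$ stay in a marked state forever once the simulation halts. Then $\Gamma_M$ has infinite rank if the simulation halts, and rank at most $4d+2+b$ otherwise. □

The result can also be stated in the language of universal algebra. A *quasi-identity* is a universally quantified implication from finitely many atomic formulas to one atomic formula, with equality allowed. A structure has a *finite basis* if finitely many of its valid quasi-identities imply all the others. Equivalently, the quasivariety that it generates is finitely axiomatizable.

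**Corollary 2.** *Deciding whether a two-element relational structure of finite signature has a finite basis of quasi-identities is $\Sigma^0_2$-complete.*

*Proof.* Equalities among the premises can be removed by substitution. A quasi-identity that fails in a relational structure fails in a finite substructure. So it suffices to consider finite structures, which we identify with networks.

A network satisfies all valid quasi-identities exactly when it is closed and entails no equality between distinct variables. This is decidable. A finite basis exists exactly when, for some $r$, every network that satisfies the valid quasi-identities with at most $r$ premises has this property. This gives membership in $\Sigma^0_2$.

For hardness, consider the structure $(\{0,1\};\Gamma_M)$. A coloured network entails no equality between distinct variables, since any assignment with exactly one true variable is a solution. If a closed network is not coloured and entails $x=y$, then it contains $U(\{x\},y)$ and $U(\{y\},x)$. These two constraints already entail $x=y$.

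So if the rank is a finite number $r$, the valid quasi-identities with at most $\max(r,2)$ premises form a basis. Up to renaming there are finitely many of them.

If the rank is infinite, then for each $r$ the proof of Lemma 2 gives a coloured $r$-closed network that is not closed. It satisfies every valid quasi-identity with at most $r$ premises and fails a longer one. Hence there is no finite basis. □

## 5 Auxiliary Atoms

The construction above exploits the fact that every intermediate result must be a constraint of the language. In this section we lift that restriction and obtain an effective classification for all finite domains.

**Definition 6** (Extended Background Knowledge)**.** Complete extended background knowledge *on $X$ is a definite Horn formula $K$, over the atoms $a(c)$ and any further atoms, with the following property. For all $C\subseteq\mathbf B(X)$ and $c\in\mathbf B(X)$, forward chaining from $\{a(c')\mid c'\in C\}$ derives $a(c)$ if and only if $C\models c$. The* size *of $K$ is its number of literal occurrences.*

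An *endomorphism* of $\Gamma$ is a map $D\to D$ that preserves every relation. A tuple $\tau\notin R$, of the arity of $R$, is *extremal* for $R$ if, for every endomorphism $f$ with $f(\tau)\notin R$, some endomorphism maps $f(\tau)$ back to $\tau$. By finiteness, every tuple outside $R$ is mapped to an extremal one by some endomorphism. Hence
$$C\models R(\bar x)\iff\text{no solution of }C\text{ maps }\bar x\text{ to a tuple extremal for }R.\tag{3}$$
Let $\Gamma_\tau$ be $\Gamma$ together with the unary relations $\{\tau_i\}$.

A language has *bounded width* if its unsatisfiable networks are recognized by a Datalog program. Let $\mathrm{Lin}_p$ be the language of linear equations in three unknowns over $\mathbb F_p$. We use three published results.

- **(A)** Bounded width is decidable. A language without bounded width *pp-constructs* $\mathrm{Lin}_p$ for some prime $p$ [2, 4]. This means that $\mathrm{Lin}_p$ is homomorphically equivalent to a structure on a finite power of $D$ whose relations are definable from the language by conjunction, equality and existential quantification.
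- **(B)** Singleton arc consistency decides satisfiability for every core language of bounded width [17]. A language is a *core* if all its endomorphisms are bijective.
- **(C)** For every prime $p$, monotone circuits that recognize the unsatisfiable $\mathrm{Lin}_p$-networks on $n$ variables have size $2^{n^{\Omega(1)}}$ [14]. The inputs indicate which constraints are present.

**Theorem 3** (Dichotomy with Auxiliary Atoms)**.** *Suppose that $\Gamma_\tau$ has bounded width for every $R\in\Gamma$ and every $\tau$ extremal for $R$. Then $\Gamma$ has complete extended background knowledge of size $O(n^{2k+1})$ on $n$ variables. Otherwise size $2^{n^{\Omega(1)}}$ is necessary. It is decidable which case holds.*

*Proof.* Decidability follows from (A).

*Upper bound.* Fix $c=R(\bar x)$ and a tuple $\tau$ extremal for $R$. Let $D'$ be a smallest image of an endomorphism of $\Gamma_\tau$. Restricting $\Gamma_\tau$ to $D'$ gives a core with the same satisfiable networks.

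We encode singleton arc consistency over $D'$, using atoms private to $(c,\tau)$. The atom $o(y,\beta)$ says that value $\beta$ has been removed from variable $y$. The atom $o_{x,\alpha}(y,\beta)$ says the same under the assumption $x=\alpha$. The clauses are:

- the facts $o(x_i,\beta)$ for $\beta\ne\tau_i$, and $o_{x,\alpha}(x,\beta)$ for $\beta\ne\alpha$;
- $o(y,\beta)\to o_{x,\alpha}(y,\beta)$;
- $a(c')\wedge\bigwedge_{(z,\gamma)\in W}o_{x,\alpha}(z,\gamma)\to o_{x,\alpha}(y,\beta)$, whenever $y$ occurs in $c'$ and $W$ is a set of variable–value pairs on the scope of $c'$ that meets every assignment over $D'$ satisfying $c'$ with $y=\beta$;
- $\bigwedge_\beta o_{x,\alpha}(y,\beta)\to o(x,\alpha)$, and $\bigwedge_\alpha o(x,\alpha)\to\mathit{fail}_{c,\tau}$.

These clauses have total size $O(n^{k+1})$. By (B), they derive $\mathit{fail}_{c,\tau}$ exactly when no solution maps $\bar x$ to $\tau$.

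For each of the $O(n^k)$ constraints $c$, add the clause $\bigwedge_\tau\mathit{fail}_{c,\tau}\to a(c)$. By (3), it fires exactly when $c$ is entailed. Constraints derived in this way do not change the solution set, so reusing them is sound.

*Lower bound.* Let $\tau$ be extremal for $R$, and suppose that $\Gamma_\tau$ does not have bounded width. Unrolling forward chaining turns complete extended background knowledge into a monotone circuit for $C\models c$, with polynomial overhead. By (A) and (C), it suffices to give two monotone reductions of polynomial size.

The first is from unsatisfiability over $\mathrm{Lin}_p$ to unsatisfiability over $\Gamma_\tau$. Replace each unknown by a tuple of variables. Give every possible equation its own copy of its defining formula, with private quantified variables. The atoms of that copy are present exactly when the equation is present. To remove equality atoms, compute the equivalence relation that they generate, and add all copies of the other atoms obtained by substituting equivalent variables. These steps preserve satisfiability and unsatisfiability, and they have monotone circuits of polynomial size.

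The second is from unsatisfiability over $\Gamma_\tau$ to entailment over $\Gamma$. In a network $I$ over $\Gamma_\tau$, say that $y$ is *pinned* to $\tau_i$ if $I$ contains the added unary constraint $y\in\{\tau_i\}$. If a variable is pinned to two different values, then $I$ is unsatisfiable, and this is a monotone test.

Introduce a variable $v_\alpha$ for each $\alpha\in D$, and write $v_\rho$ for the tuple of variables corresponding to a tuple $\rho$ of values. Let $C_I$ contain $R'(v_\rho)$ for all $R'\in\Gamma$ and $\rho\in R'$. Let it also contain every constraint obtained from a $\Gamma$-constraint of $I$ by replacing zero or more occurrences of pinned variables by the corresponding $v_{\tau_i}$. The map $I\mapsto C_I$ has monotone circuits of polynomial size.

Assume that no variable has two different pins. A solution of $I$, extended by $v_\alpha=\alpha$, satisfies $C_I$ and violates $R(v_\tau)$. Conversely, let $f$ be a solution of $C_I$ that violates $R(v_\tau)$. The map $\alpha\mapsto f(v_\alpha)$ is an endomorphism that sends $\tau$ outside $R$. By extremality, composing $f$ with some endomorphism gives a solution $f'$ with $f'(v_\tau)=\tau$. Give the pinned variables their pins and the other variables their values under $f'$. This satisfies $I$.

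Thus $I$ is unsatisfiable if and only if it has conflicting pins or $C_I\models R(v_\tau)$. □

**Example 2.** Every Boolean Horn language falls on the polynomial side of Theorem 3. This includes the languages $\Gamma_M$ of infinite rank, for which auxiliary atoms give an exponential saving at infinitely many sizes.

Now let $\Gamma$ contain $\ne$ on at least three values, as does the running example $\{\le,\ne,\ge\}$ of [8]. Its endomorphisms form a permutation group, so every tuple outside a relation is extremal. Each $\Gamma_\tau$ contains graph colouring with at least three colours, which does not have bounded width. Complete knowledge for these languages therefore has size $2^{n^{\Omega(1)}}$, even with auxiliary atoms. No complexity assumption is needed. ♢

## 6 Related Work

Rules for handling redundancy in constraint acquisition go back to [6], and the notion of completeness used here comes from [8]. Later work on fixed languages has concentrated on the number of queries. In [5], Bessiere, Carbonnel and Katsirelos bound this number in terms of non-redundancy and chain length, two parameters recently separated in [9]. Those parameters are at most the size of the bias. They do not measure the cost of deriving implied constraints.

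In [3], Barto, Kozik, Tan and Valeriote study when local consistency guarantees that every remaining tuple extends to a solution, and relate this to near-unanimity operations. Their instances may use arbitrary invariant relations of an algebra. Our rules can record only constraints of the given language, and Section 4 shows that polymorphisms do not then determine the answer.

The closest earlier undecidability theorem is McKenzie's solution of Tarski's problem for the identities of a finite algebra [20]. The general plan of tying a finite basis to the behaviour of a machine is his, but his algebras grow with the machine. Maróti and McKenzie [19] study the corresponding questions for quasivarieties. For relational structures, Caicedo [10] classifies the finitely axiomatizable cases among finite simple graphs, and Ham and Jackson [16] do so for finite loop-free hypergraphs. On two elements, the theorems of Lyndon [18] and Gorbunov [15] make both finite basis problems trivial for algebras. Corollary 2 shows that replacing operations by relations makes the problem for quasi-identities undecidable on that same domain.

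Two ingredients of our proofs are standard. The extraction of a core in Lemma 1 follows the proof of the sunflower lemma [13], and rigid graphs [12] are a classical way of marking positions.

Theorem 3 rests largely on existing machinery. The link between unit propagation and monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh [7]. Cavalar and Oliveira [11] classify the monotone complexity of Boolean constraint satisfaction, and Atserias and Ochremiak [1] use bounded width in a similar way for proof complexity. Our contribution there is the passage to entailment through extremal tuples.

## 7 Conclusion

We have characterized the constraint languages that admit complete background knowledge of polynomial size as those for which rules of bounded length suffice. We have shown that this property is $\Sigma^0_2$-complete for Horn languages on two values. A rule generator therefore has no general test for when its rules are complete on all vocabularies. With auxiliary atoms, the boundary between polynomial and exponential size becomes decidable, and one explicit encoding covers all the polynomial cases.

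The languages in Theorem 2 have growing arity. This is unavoidable, because there are only finitely many Boolean relations of each arity. We leave open whether finite rank is decidable for binary languages over arbitrary finite domains, and for Boolean languages defined by clauses of two literals.

## References

[1] A. Atserias and J. Ochremiak. Proof complexity meets algebra. *ACM Transactions on Computational Logic*, 20(1), 2019.

[2] L. Barto and M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM*, 61(1), 2014.

[3] L. Barto, M. Kozik, J. Tan, and M. Valeriote. Sensitive instances of the constraint satisfaction problem. In *Proceedings ICALP'20*, 2020.

[4] L. Barto, A. Krokhin, and R. Willard. Polymorphisms, and how to use them. In *The Constraint Satisfaction Problem: Complexity and Approximability*, Dagstuhl Follow-Ups 7, pages 1–44, 2017.

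[5] C. Bessiere, C. Carbonnel, and G. Katsirelos. Chain length and CSPs learnable with few queries. In *Proceedings AAAI'20*, pages 1420–1427, 2020.

[6] C. Bessiere, R. Coletta, E. Freuder, and B. O'Sullivan. Leveraging the learning power of examples in automated constraint acquisition. In *Proceedings CP'04*, pages 123–137, 2004.

[7] C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. In *Proceedings IJCAI'09*, 2009.

[8] C. Bessiere, F. Koriche, N. Lazaar, and B. O'Sullivan. Constraint acquisition. *Artificial Intelligence*, 244:315–342, 2017.

[9] J. Brakensiek, V. Guruswami, and A. Putterman. Separating non-redundancy and chain length. arXiv:2609.17914, 2026.

[10] X. Caicedo. Finitely axiomatizable quasivarieties of graphs. *Algebra Universalis*, 34, 1995.

[11] B. P. Cavalar and I. C. Oliveira. Constant-depth circuits vs. monotone circuits. In *Proceedings CCC'23*, 2023.

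[12] V. Chvátal, P. Hell, L. Kučera, and J. Nešetřil. Every finite graph is a full subgraph of a rigid graph. *Journal of Combinatorial Theory, Series B*, 11, 1971.

[13] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[14] M. Göös, P. Kamath, R. Robere, and D. Sokolov. Adventures in monotone complexity and TFNP. In *Proceedings ITCS'19*, 2019.

[15] V. A. Gorbunov. Quasi-identities of two-element algebras. *Algebra and Logic*, 22, 1983.

[16] L. Ham and M. Jackson. Axiomatisability and hardness for universal Horn classes of hypergraphs. *Algebra Universalis*, 79, 2018. arXiv:1704.02099.

[17] M. Kozik. Solving CSPs using weak local consistency. *SIAM Journal on Computing*, 50(4), 2021.

[18] R. C. Lyndon. Identities in two-valued calculi. *Transactions of the American Mathematical Society*, 71:457–465, 1951.

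[19] M. Maróti and R. McKenzie. Finite basis problems and results for quasivarieties. *Studia Logica*, 78, 2004.

[20] R. McKenzie. Tarski's finite basis problem is undecidable. *International Journal of Algebra and Computation*, 6(1):49–104, 1996.

[21] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[22] T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings STOC'78*, pages 216–226, 1978.

[23] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
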